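# THE SEQUENTIAL STOCHASTIC ASSIGNMENT PROBLEM WITH A LIMITED POSTPONEMENT QUEUE

Claude

*Autonomous unpublished manuscript*

In the sequential stochastic assignment problem with postponement, introduced by Feng and Hartman, jobs with i.i.d. values may wait in a queue before being assigned to one of $m$ resources. The optimal policy can keep as many as $m$ jobs waiting. We study the fraction of the optimal profit that is lost when only $b$ jobs may wait. For homogeneous resources and $b<m$, the worst case over all horizons, value distributions, and discount rates is $m^{-1/2}\exp\{-\Theta(1+b^2/m)\}$. The critical queue length is therefore of order $\sqrt m$, and the worst loss over all $m$ is $\Theta(1/b)$. For heterogeneous resources, we construct instances, with a small positive discount rate or with none, in which every policy loses a fraction $\Omega((\log b)/b)$. Heterogeneous resources thus need a longer queue in the worst case. Without discounting, we give a policy that matches this lower bound. A matching upper bound for heterogeneous resources with discounting remains open.

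## 1. INTRODUCTION AND MOTIVATION

In the sequential stochastic assignment problem (SSAP), $n$ jobs with independent, identically distributed values are presented one at a time to a decision-maker who owns $m$ resources. Giving a job of value $x$ to a resource of quality $p$ earns the discounted product $px$. In the classical version, each job is assigned or lost on arrival. Feng and Hartman [12] allow jobs to wait in a queue. They find an optimal threshold policy for homogeneous resources and propose heuristics for heterogeneous ones.

Their queue has $m$ places. In applications, each place represents a candidate, bidder, or order that is left without an answer, so a short queue is desirable. Feng and Hartman close by observing numerically that low-valued queued jobs contribute little. They suggest that such jobs could be removed and that a moderate amount of delay should already be profitable.

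We ask how far the queue can be shortened. Let $\ell_b$ be the fraction of the optimal profit with unrestricted postponement that is lost when at most $b$ jobs may wait. We make three contributions:

1. For homogeneous resources and every discount rate, we prove
$$\ell_b\le 11\,m^{-1/2}\exp\{-b^2/(300m)\}.$$
For every $b<m$, weakly discounted examples show that only the two numerical constants can be improved (Theorems 4.1 and 4.2). The worst loss over all $m$ is of order $1/b$.
2. For heterogeneous resources, we construct weakly discounted instances with $\ell_b\ge c(\log b)/b$ (Theorem 5.1). The homogeneous guarantee therefore does not extend to them.
3. For arbitrary resource qualities and no discounting, we prove $\ell_b\le C(\log b)/b$ (Theorem 5.2).

These results concern orders of magnitude, and the constants are not optimized.

Section 2 reviews related work and Section 3 defines the model. Sections 4 and 5 treat homogeneous and heterogeneous resources, and Section 6 concludes. The longer proofs of lemmas are in the appendices.

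## 2. LITERATURE REVIEW

Derman, Lieberman, & Ross [10] introduce the SSAP and show that its optimal thresholds do not depend on the qualities. Albright [3] adds random arrival times and discounting, and Kennedy [16] allows dependent values. With postponement and homogeneous resources, Feng and Hartman [12] prove that the value function is separable and that the optimal decision depends on the queue only through its best job. Board and Skrzypacz [7] obtain cutoffs of the same kind for selling to forward-looking buyers. Neither paper limits the queue below the number of resources.

The case $b=0$ is related to prophet inequalities. Alaei [2] shows that immediate selection of $m$ independent values loses at most a fraction $1/\sqrt{m+3}$ of the hindsight optimum. The order $m^{-1/2}$ is unavoidable (Hajiaghayi, Kleinberg, & Sandholm [14]). Recent work on i.i.d. values includes Kong and Murthy [18] on multiple selections and Kim and Perchet [17] on discounting. Under discounting, even an unlimited queue need not attain the hindsight optimum. To obtain a bound that decays in $b$, we therefore compare directly with the optimal postponement policy.

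The closest quantitative study of delay is by Xie, Ma, & Xin [20]. They delay decisions by a fixed number of periods and prove that regret decays exponentially in the delay, with instance-dependent constants. A delay of $b$ arrivals uses at most $b$ places, so our lower bounds show that no exponential rate holds uniformly over instances of the SSAP. Other relaxations of immediate decisions include overbooking (Ezra, Feldman, & Nehama [11]), shortlists (Agrawal, Shadravan, & Stein [1]), and partial recovery of rejected values (Benomar, Baudry, & Perchet [6]). Overbooking and shortlists retain more items than are finally used, whereas our queue is shorter than the number of resources. We know of no earlier sharp worst-case bounds for such a queue.

Several of our tools have known sources. Bounding fluctuations by deleting one input at a time is the idea behind the self-bounding functions of Boucheron, Lugosi, & Massart [8]. The random-horizon estimate in Appendix C is in the spirit of Alijani et al. [4]. Appendix D uses the budget-ratio rule for multisecretary problems (Arlotto and Gurvich [5], Bray [9]), and it charges regret to individual decisions as Vera and Banerjee [19] do.

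## 3. ASSUMPTIONS AND MODEL DEFINITIONS

We make the following assumptions:

1. The values $X_1,\dots,X_n$ are i.i.d. on $[0,1]$ with a known distribution. We write $X$ for a generic value and $q(y)=\mathbb P(X>y)$.
2. The qualities are $p_1\ge\dots\ge p_m\ge0$, with the best resource listed first. Resources are *homogeneous* if all qualities equal 1.
3. Job $t$ arrives at epoch $t$. At each epoch, any jobs present may be irrevocably assigned or rejected, and the others are postponed. Each resource takes at most one job.
4. An assignment at epoch $t$ is discounted by $d_t=\theta^{t-1}$, where $0<\theta\le1$. The process ends at epoch $n$, and we set $d_{n+1}=0$.

Up to a common factor $\theta$, this is the dynamic program of [12]. There $\theta=\lambda/(\lambda+\gamma)$, for Poisson arrival rate $\lambda$ and discount rate $\gamma$. Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences.

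### 3.1. Queue Limits and Relative Loss

A policy has *queue limit* $b$ if at most $b$ jobs remain postponed after the decisions of each epoch. Policies may randomize. Let $V^b$ be the optimal expected profit under this limit, and let $V>0$ be the optimal expected profit without it. Define
$$\ell_b=1-V^b/V.$$
This loss is non-increasing in $b$ and vanishes for $b\ge m$.

Replacing the discount factor 1 by $\theta$ multiplies the profit of any policy by a number in $[\theta^n,1]$. Hence $\ell_b$ is continuous at $\theta=1$. In particular, a lower bound proved for $\theta=1$ holds, up to a factor of 2, for all $\theta<1$ sufficiently close to 1.

### 3.2. Expected Profit Without Discounting

Give job $t$ a *label* $U_t$, where the labels are independent and uniform on $(0,n)$. Write $X_t=\nu([U_t,n])$, where $\nu$ is the image of Lebesgue measure on $[0,1]$ under $y\mapsto nq(y)$. This is the usual quantile representation, and any probability measure $\nu$ on $[0,n]$ defines an instance. Observing labels instead of values only adds randomization.

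Call a job *$v$-high* if its label is at most $v$, and *$v$-low* otherwise. Let $N(v)$ be the number of $v$-high jobs, so $\mathbb EN(v)=v$ for $v\le n$. Let $\mu$ put mass $p_k-p_{k+1}$ at $k$, where $p_{m+1}=0$.

Suppose $\theta=1$. If a policy puts $A(k,v)$ of the $v$-high jobs on the $k$ best resources, its profit is $\iint A\,d\mu\,d\nu$. An unrestricted policy can wait until the end and sort. With $D(k,v)=\min\{k,N(v)\}-A(k,v)\ge0$, we therefore have
$$V=\iint\mathbb E\min\{k,N(v)\}\,d\mu\,d\nu,\qquad V-\mathbb E[\text{profit}]=\iint\mathbb ED(k,v)\,d\mu\,d\nu. \tag{1}$$
Both lower bounds use the following observations.

- **(O1)** If $N(v)\ge k$, then $D(k,v)$ is at least the number of $v$-low jobs on the $k$ best resources.
- **(O2)** If $N(v)\le k$, then $D(k,v)$ equals the number of $v$-high jobs not on the $k$ best resources.

## 4. HOMOGENEOUS RESOURCES

Section 4.1 establishes properties of the unrestricted optimal policy. Section 4.2 uses them to imitate that policy with a short queue, and Section 4.3 gives the lower bound.

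### 4.1. Properties of the Unrestricted Policy

Order jobs by value, counting the earlier job as better in a tie. Consider a state with $r$ free resources and queue $Q$. The *position* of a queued job is $r$ minus the number of better jobs in $Q$. Let $x_1\le\dots\le x_r$ be the values in positions $1,\dots,r$, with zeros in unoccupied positions.

Set $g_{0,t}=0$ and $h_{k,n}=0$. For $k\ge1$, define
$$\begin{aligned}
g_{k,t}(x)&=\max\{d_tx,\ h_{k,t}(x)\},\\
h_{k,t-1}(x)&=\mathbb E\big[g_{k,t}(x\vee X)+g_{k-1,t}(x)-g_{k-1,t}(x\vee X)\big].
\end{aligned}\tag{2}$$
The next lemma is the structure theorem of [12] in the form we need. We include a short proof that covers atoms and $\theta=1$.

**LEMMA 4.1:** *Each $g_{k,t}$ is non-decreasing and $d_t$-Lipschitz. There are thresholds $z_{1,t}\ge z_{2,t}\ge\cdots$ such that $d_tx\ge h_{k,t}(x)$ exactly when $x\ge z_{k,t}$. The optimal profit from state $(r,Q)$ at epoch $t$ is $\sum_{k\le r}g_{k,t}(x_k)$. It is attained by the policy $\pi^*$ that never rejects and repeatedly accepts the best queued job while $r\ge1$ and that job's value is at least $z_{r,t}$.*

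PROOF: See Appendix A. ■

**LEMMA 4.2:** *Fix an initial state and all later values. Let $S$ be the set of jobs accepted by $\pi^*$. Let $S'$ be the set accepted when one later job $i$ is deleted, with all epochs and thresholds unchanged. Then $S\setminus\{i\}\subseteq S'$ and $|S'\setminus S|\le\mathbf 1\{i\in S\}$.*

PROOF: See Appendix B. ■

Under $\pi^*$, the position of a waiting job of value $x$ changes only when a value above $x$ arrives, and it then falls by one. The job is accepted at the first epoch $t$ at which its position $k$ satisfies $k\ge1$ and $x\ge z_{k,t}$.

For such a job in position $k$ at epoch $t$, let $P_{k,t}(x)$ be its probability of eventual acceptance. Let $G_{k,t}(x)$ be the expected discount factor at acceptance, counted as zero if it is never accepted. Both are non-decreasing in $k$ and $x$, and both vanish for $k\le0$. If $x\ge z_{k,t}$, they equal 1 and $d_t$, respectively. Otherwise both satisfy
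$$f_{k,t}(x)=(1-q(x))f_{k,t+1}(x)+q(x)f_{k-1,t+1}(x). \tag{3}$$
Differentiating (2) from the right gives the same recursion, so $G_{k,t}$ is the right derivative of $g_{k,t}$.

Define the costs of premature acceptance and rejection by
$$a_{k,t}(x)=g_{k,t}(x)-d_tx,\qquad \rho_{k,t}(x)=g_{k,t}(x)-g_{k,t}(0).$$
For $k\ge1$ both are non-negative. The first is non-increasing in $x$ and the second is non-decreasing. The next lemma bounds the *total* cost of deciding all jobs that lie far from the acceptance boundary.

**LEMMA 4.3:** *For $1\le j\le m$, $1\le t\le n$, and $x\in[0,1]$,*
$$\Big(\sum_{k=j}^m(1-P_{k,t}(x))\Big)\Big(\sum_{k=1}^j\rho_{k,t}(x)\Big)\le V, \tag{4}$$
$$\Big(\sum_{k=1}^jP_{k,t}(x)\Big)\Big(\sum_{k=j}^ma_{k,t}(x)\Big)\le4V. \tag{5}$$

PROOF: See Appendix C. ■

### 4.2. A Policy with a Short Queue

We use two published results.

- **Alaei [2].** For independent non-negative integrable variables observed in sequence, some rule that immediately selects at most $m$ of them earns at least $1-1/\sqrt{m+3}$ times the expected sum of the $m$ largest.
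- **Freedman [13].** Consider a martingale that starts at zero and has increments of absolute value at most 1. The probability that at some time it is at least $x$, while its accumulated conditional variance is at most $v$, is at most $\exp\{-x^2/(2(x+v))\}$.

**THEOREM 4.1:** *For homogeneous resources, any $n$, any value distribution, any $\theta\in(0,1]$, and $0\le b<m$,*
$$\ell_b\le\frac{11}{\sqrt m}\exp\Big(-\frac{b^2}{300m}\Big).$$

PROOF: No policy earns more than the sum of the $m$ largest $d_tX_t$. Alaei's theorem therefore gives $\ell_b\le m^{-1/2}$. Since $e^{7/3}<11$, this settles the case $b^2<700m$. Assume from now on that $b^2\ge700m$, and put $\beta=b/4>6$.

*The policy.* The policy works in rounds, the first of which starts when job 1 arrives. In each round it simulates a *shadow* copy of $\pi^*$, started from the actual state and fed the actual arrivals. Let $S$ be the set the shadow would accept if run to the end, and let $Q_t$ be its queue after its decisions at epoch $t$. Let $\mathcal F_t$ denote the history, and put $P_t(i)=\mathbb P(i\in S\mid\mathcal F_t)$. For $e\in Q_t$, define the margins
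$$M_t^+(e)=\sum_{i\in Q_t:\ i\preceq e}P_t(i),\qquad M_t^-(e)=\sum_{i\in Q_t:\ i\succeq e}(1-P_t(i)),$$
where $i\preceq e$ means that $i$ is $e$ or a worse job.

The policy maintains two subsets of $Q_t$, both empty at the start of a round. The set $\mathcal A$ contains jobs it has already accepted, and $\mathcal R$ contains jobs it has already rejected. At each epoch it does the following.

1. It accepts every job that the shadow accepts, except that a job in $\mathcal A$ is simply removed from $\mathcal A$.
2. If the new job is still waiting and is better than a member of $\mathcal A$, it is accepted and joins $\mathcal A$. If it is worse than a member of $\mathcal R$, it is rejected and joins $\mathcal R$.
3. Undecided jobs with $M_t^+\ge2\beta$ are accepted and join $\mathcal A$. Then undecided jobs with $M_t^-\ge2\beta$ are rejected and join $\mathcal R$.
4. An *alarm* occurs if $M_t^+\le\beta$ for a member of $\mathcal A$, or $M_t^-\le\beta$ for a member of $\mathcal R$. A new round then starts at the same epoch.

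Thus $\mathcal A$ is a top segment of $Q_t$ and $\mathcal R$ is a bottom segment. No alarm occurs at the first epoch of a round, so there are at most $n$ rounds.

The number of undecided jobs is the sum of $P_t(i)+(1-P_t(i))$ over those jobs. This is at most $M_t^+$ of the best of them plus $M_t^-$ of the worst, which is less than $4\beta=b$. So the queue limit is respected.

*Increments of the margins.* Let $t$ be later than the first epoch of the round. For an $\mathcal F_{t-1}$-measurable set $J$ of job indices with $t\notin J$, define
$$\xi_t(J)=\sum_{i\in J}\big(P_t(i)-P_{t-1}(i)\big),\qquad \sigma_t=P_{t-1}(t).$$
Let $S'$ be the shadow's accepted set when job $t$ is deleted. By Lemma 4.2,
$$Y=\mathbb E\big[\,|S'\cap J|-|S\cap J|\ \big|\ \mathcal F_t\big]\in[0,P_t(t)].$$
Since $S'$ does not depend on $X_t$, we have $\xi_t(J)=\mathbb E[Y\mid\mathcal F_{t-1}]-Y$. Hence $\xi_t(J)$ is a martingale difference with
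$$|\xi_t(J)|\le1,\qquad \mathbb E[\xi_t(J)^2\mid\mathcal F_{t-1}]\le\sigma_t. \tag{6}$$

Suppose the round continues beyond epoch $t-1$, and let $e$ be the worst member of $\mathcal A$ at that time. Either the shadow accepts all of $\mathcal A$ at epoch $t$, or $e$ remains in its queue and
$$M_t^+(e)\ge M_{t-1}^+(e)+\xi_t(\{i\in Q_{t-1}:i\preceq e\}).$$
Similarly, let $f$ be the best member of $\mathcal R$, and put $J=\{i\in Q_{t-1}:i\succeq f\}$. Then
$$\sum_{i\in J}(1-P_t(i))=M_{t-1}^-(f)-\xi_t(J)>\beta-1>0.$$
The shadow therefore does not accept $f$ at epoch $t$, and $M_t^-(f)\ge M_{t-1}^-(f)-\xi_t(J)$.

Define $Z_t^+=\max_{e\in\mathcal A}(2\beta-M_t^+(e))^+$ and $Z_t^-=\max_{f\in\mathcal R}(2\beta-M_t^-(f))^+$ after Step 3, with an empty maximum equal to zero. Steps 2 and 3 do not increase these quantities. They start at zero, and throughout the round
$$Z_t^\pm\le(Z_{t-1}^\pm+\xi_t^\pm)^+, \tag{7}$$
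where the $\xi_t^\pm$ are martingale differences satisfying (6). We take $\xi_t^\pm=0$ if the corresponding set was empty or the round has ended.

An alarm means that $Z_t^+\ge\beta$ or $Z_t^-\ge\beta$. Up to and including the alarm epoch, we thus have
$$M_t^+\ge\beta-1\ \text{ on }\mathcal A,\qquad M_t^-\ge\beta-1\ \text{ on }\mathcal R. \tag{8}$$
In particular, all members of $\mathcal A$ have positive positions, so $|\mathcal A|$ never exceeds the shadow's number of free resources. We have also seen that the shadow accepts no member of $\mathcal R$ during the round. The policy is therefore feasible.

*Probability of an alarm.* Condition on the history at the start of a round. Put $B_t=\sum_{i>t}P_t(i)\in[0,m]$. Then
$$\sigma_t=B_{t-1}-B_t+\xi_t(\{t+1,\dots,n\}).$$
When the running sum of the $\sigma_t$ first exceeds $2m$, the martingale formed by the last terms exceeds $m$, and its accumulated variance is at most $3m$. By Freedman's inequality, this has probability at most $e^{-m/8}$.

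By (7), an alarm requires a partial sum of $\xi^+$ or $\xi^-$ to reach $\beta/2$ in absolute value. Its probability is therefore at most
$$e^{-m/8}+4\exp\Big(-\frac{(b/8)^2}{2(2m+b/8)}\Big)\le\varepsilon:=5e^{-b^2/(300m)}\le\frac12.$$
The expected number of alarms is at most $\varepsilon/(1-\varepsilon)\le2\varepsilon$.

*Cost of an alarm.* Define the *worth* of a system as its collected reward plus the unrestricted optimal profit from its current state. The actual system and the shadow have equal worth at the start of a round. The shadow's worth is a martingale because $\pi^*$ is optimal.

Every job accepted by the shadow during the round has been accepted by the policy no later. Undecided jobs have the same positions in both systems. By Lemma 4.1, the shadow's worth at an alarm exceeds the actual worth by at most
$$\sum_{k:\ \text{position of a job in }\mathcal A}a_{k,t}(x_k)\ +\sum_{k\ge1:\ \text{position of a job in }\mathcal R}\rho_{k,t}(x_k).$$
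Let the worst member of $\mathcal A$ have position $j$ and value $x$. Monotonicity and (8) give $\sum_{k\le j}P_{k,t}(x)\ge\beta-1$. By (5), the first sum is at most $4V/(\beta-1)$. If the second sum is non-empty, the same reasoning with (4), applied to the best member of $\mathcal R$, bounds it by $V/(\beta-1)$. An alarm thus costs at most $5V/(\beta-1)\le24V/b$.

In a round that ends without an alarm, the policy collects at least as much as the shadow. Optional stopping, applied to each round, now gives
$$\ell_b\le\frac{24}{b}\cdot2\varepsilon=\frac{240}{b}e^{-b^2/(300m)}\le\frac{11}{\sqrt m}e^{-b^2/(300m)}.\qquad■$$

### 4.3. A Matching Lower Bound

**THEOREM 4.2:** *For all $0\le b<m$, there is an instance with $m$ homogeneous resources, values in $\{0,\tfrac12,1\}$, and $\theta<1$ for which*
$$\ell_b\ge c\,m^{-1/2}\exp(-Cb^2/m).$$

PROOF: By Section 3.1, we may take $\theta=1$. Let $n$ be even. Let $H_i$ and $M_i$ count the jobs of values 1 and $\frac12$ in half $i$ of the horizon. We fix their means and let $n\to\infty$, so that they converge to independent Poisson variables. Since $V\le m$, it suffices to prove a limiting loss of at least $c\sqrt m\,e^{-Cb^2/m}$.

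At epoch $n/2$, at least $M_1-b$ jobs of value $\frac12$ have been decided. By (1) and (O1), each accepted one costs $\frac12$ on the event $E_1=\{H_1+H_2\ge m\}$. By (O2), each rejected one costs $\frac12$ on $E_2=\{H_1+H_2+M_1+M_2\le m\}$. Hence
$$V-V^b\ge\tfrac12\,\mathbb E\Big[(M_1-b)^+\min_{i=1,2}\mathbb P(E_i\mid H_1,M_1)\Big]. \tag{9}$$

*Case 1: $m\ge10^4$ and $b\le m/100$.* Put $L=b+\lceil\sqrt m\,\rceil\le m/40$, and take $\mathbb EH_i=m/2$ and $\mathbb EM_i=2L$. By Chebyshev's inequality, the event
$$\{L\le M_1\le3L,\ |H_1-m/2|\le L\}$$
has probability at least $0.48$. On it, $M_1-b\ge\sqrt m$. Also on it, $E_1$ holds if $H_2\ge m/2+L$, and $E_2$ holds if $M_2\le3L$ and $H_2\le m/2-7L$.

By Stirling's formula, $H_2$ takes each integer value within $8L$ of $m/2$ with probability at least $cm^{-1/2}e^{-CL^2/m}$. Summing over $\lfloor\sqrt m\rfloor$ such values shows that both conditional probabilities in (9) are at least $ce^{-CL^2/m}$. The claim follows because $L^2\le2b^2+8m$.

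*Case 2: all other $m$ and $b$.* Here $m\le10^4(1+b^2/m)$. Take $\mathbb EH_i=m$ and $\mathbb EM_i=b+1\le m$. Each of the events $\{H_1=0,\ M_1=b+1\}$, $\{H_2=m\}$, and $\{H_2=M_2=0\}$ has probability at least $e^{-2m}$. The right side of (9) is then at least $\frac12e^{-4m}$, which suffices. ■

**COROLLARY 4.2.1:** *For $b\ge1$, the supremum of $\ell_b$ over all homogeneous instances lies between $c/b$ and $82/b$.*

PROOF: Maximize the bound of Theorem 4.1 over $m$, and take $m=(b+1)^2$ in Theorem 4.2. ■

## 5. HETEROGENEOUS RESOURCES

With homogeneous resources, the queue serves a single boundary, between acceptance and rejection. With heterogeneous resources, each drop in quality creates a boundary, and all boundaries compete for the same places. Section 5.1 shows that this competition costs a logarithmic factor. Section 5.2 shows that, without discounting, it costs no more.

### 5.1. An Example with a Larger Loss

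**THEOREM 5.1:** *For every $b\ge2$, there is an instance with finitely many job values such that $\ell_b\ge c(\log b)/b$, both for $\theta=1$ and for all $\theta<1$ sufficiently close to 1.*

PROOF: By Section 3.1, we may assume that $\theta=1$ and that $b$ is large. Set
$$J=\big\lceil5\sqrt{b/\log b}\,\big\rceil,\qquad w_j=\lfloor J^2/j\rfloor,\qquad k_j=w_j^2\qquad(1\le j\le J).$$
The $w_j$ are distinct integers, each at least $J$. Their sum satisfies $W:=\sum_jw_j\ge J^2\log J\ge8b$. Take $m=k_1$, $n=2J^5$, and
$$\mu=\sum_{j=1}^J\delta_{k_j},\qquad \nu=\frac1{2J}\sum_{j=1}^J\big(\delta_{k_j-w_j}+\delta_{k_j+w_j}\big),$$
where $\delta_x$ is the unit mass at $x$. By (1) and concavity of the minimum,
$$V\le\frac1J\sum_{i,j}\min\{k_i,k_j\}=\frac1J\sum_j(2j-1)w_j^2\le2JW. \tag{10}$$

Say that a job has *class $j$* if its label lies in $(k_j-w_j,\ k_j+w_j]$. The classes are disjoint, because $w_{j+1}(w_{j+1}+1)\le w_j(w_j-1)$. Fix a policy with queue limit $b$, and let $b_j$ be the number of class-$j$ jobs waiting after epoch $n/2$. Then $\sum_jb_j\le b$.

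Fix $j$, and write $k=k_j$ and $w=w_j$. In half $i$ of the horizon, let $H_i$ count the $(k-w)$-high jobs and let $M_i$ count the class-$j$ jobs. Their means are $(k-w)/2$ and $w$. By Chebyshev's inequality, the event
$$E_0=\{|M_1-w|\le w/2,\ \ |H_1-(k-w)/2|\le2w\}$$
has probability at least $\frac12$. Consider also
$$E_1=\{H_2\ge(k-w)/2+3w\},\qquad E_2=\{H_2+M_2\le(k+w)/2-4w\}.$$
The counts in these two events are binomial, with variance asymptotic to $w^2/2$ uniformly in $j$. By the Berry–Esseen theorem, both events have probability at least an absolute constant $c_0>0$ when $b$ is large. Both are independent of the first half of the process.

On $E_0\cap E_1$ we have $N(k-w)\ge k$, and on $E_0\cap E_2$ we have $N(k+w)\le k$. Consider one of the $M_1-b_j$ class-$j$ jobs decided by epoch $n/2$. If it occupies one of the $k$ best resources, it counts toward $D(k,k-w)$ on $E_0\cap E_1$, by (O1). Otherwise it counts toward $D(k,k+w)$ on $E_0\cap E_2$, by (O2). Thus
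$$\mathbb E[D(k,k-w)+D(k,k+w)]\ge c_0\,\mathbb E[\mathbf 1_{E_0}(M_1-b_j)]\ge c_0(w/4-\mathbb Eb_j).$$
Summing over $j$ in (1) gives
$$V-V^b\ge\frac{c_0}{2J}\Big(\frac W4-b\Big)\ge\frac{c_0W}{16J}.$$
By (10), $\ell_b\ge c_0/(32J^2)\ge c(\log b)/b$. ■

### 5.2. A Matching Policy Without Discounting

In this section $\theta=1$. We may assume $m\le n$, since surplus resources are useless. We may also assume $n>b$, since otherwise $\ell_b=0$.

Let $\mathcal H$ be a measurable set of pairs $(t,u)$. The *holding rule* $\mathcal H$ keeps job $t$ until the end if $(t,U_t)\in\mathcal H$ and the queue is not full. All other jobs must be decided on arrival. Let $V_k^{\mathcal H}$ be the optimal profit under this rule with $k$ homogeneous resources. Let
$$V_k=\int\mathbb E\min\{k,N(v)\}\,\nu(dv)$$
be the corresponding unrestricted profit, so that $V=\int V_k\,\mu(dk)$.

The first lemma is the decomposition of [10], in the version for dependent values given by Kennedy [16].

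**LEMMA 5.1:** *For every holding rule, $V^b\ge\int V_k^{\mathcal H}\,\mu(dk)$.*

PROOF: The rule produces an adapted sequence of offers $Y_1,\dots,Y_{n+b}$ that does not depend on the assignments. For $t\le n$, the offer is $X_t$, or zero if job $t$ is held. The last $b$ offers are the held values, padded with zeros. Treat rejection as assignment to an extra resource of quality zero.

Put $\omega_{0,t}=\infty$. For $k\ge1$, put $\omega_{k,n+b}=0$ and
$$\omega_{k,t-1}=\mathbb E[\operatorname{median}(\omega_{k,t},Y_t,\omega_{k-1,t})\mid\mathcal F_{t-1}].$$
Backward induction and the rearrangement inequality show that $\omega_{k,t}$ is non-increasing in $k$, and that the optimal profit from the offers after $t$ is $\sum_kp_k\omega_{k,t}$ for every ordered quality vector. The optimal profit under the rule is therefore linear in that vector, and so equals $\int V_k^{\mathcal H}\mu(dk)$. ■

Let $\Lambda$ be counting measure on $\{1,\dots,n\}$ times $du/n$ on $(0,n)$. Then $\Lambda(\mathcal H)$ is the expected number of jobs falling in $\mathcal H$. Put $s_t=(n-t+1)/n$ and
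$$\mathcal H_0=\{u\le b/8\}\cup\{u\le2b^2,\ s_tu\le\sqrt b\,\},\qquad \Omega=\{b/8<u\le2b^2\}.$$
For a sufficiently small absolute constant $c_1>0$, define
$$K_{t,u}(w)=\mathbf 1\{u/3\le w\le3u\}\exp\{-c_1s_t(w-u)^2/u\}.$$

**LEMMA 5.2:** *Suppose that $b$ exceeds a suitable absolute constant, $\mathcal H\supseteq\mathcal H_0$, and $\Lambda(\mathcal H)\le b/2$. Then, for $1\le k\le n$,*
$$V_k-V_k^{\mathcal H}\le\frac{CV_k}{b}+C\int_{\Omega\setminus\mathcal H}K_{t,u}(k)\Big(\int K_{t,u}\,d\nu\Big)d\Lambda.$$

PROOF: See Appendix D. ■

The lemma assigns a cost to each job that is decided on arrival. The policy below holds the jobs for which this cost is largest.

**THEOREM 5.2:** *If $\theta=1$, then $\ell_b\le C(\log b)/b$ for every $b\ge2$, all $m$ and $n$, all qualities, and every value distribution.*

PROOF: We may assume that $b$ is large. Define
$$\psi(t,u)=\Big(\int K_{t,u}\,d\mu\Big)\Big(\int K_{t,u}\,d\nu\Big),\qquad I=\int_\Omega\sqrt\psi\,d\Lambda.$$
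We first show that
$$I^2\le CV\log b. \tag{11}$$
For $v\le k$ we have $\mathbb EN(v)^2\le2kv$. The inequality $\min\{k,N\}\ge N-N^2/(4k)$ and monotonicity in $v$ therefore give
$$\mathbb E\min\{k,N(v)\}\ge\tfrac12\min\{k,v\}\qquad(0\le v\le n). \tag{12}$$

Cover $(b/8,2b^2]$ by $O(\log b)$ dyadic intervals $(a,2a]$, and put $B_a=[a/3,6a]$. For every $w$, integrating the Gaussian factor gives
$$\int_{a<u\le2a}K_{t,u}(w)\,d\Lambda\le\mathbf 1_{B_a}(w)\,\frac Cn\sum_t\sqrt{a/s_t}\le C\sqrt a\,\mathbf 1_{B_a}(w).$$
By the Cauchy–Schwarz inequality, this interval contributes at most $C\sqrt{a\,\mu(B_a)\nu(B_a)}$ to $I$. If $k,v\in B_a$, then $a\le3\min\{k,v\}$. Summing a geometric series and using (12), we get
$$\sum_aa\,\mu(B_a)\nu(B_a)\le6\iint\min\{k,v\}\,d\mu\,d\nu\le12V.$$
A second application of the Cauchy–Schwarz inequality proves (11).

Now take
$$\mathcal H=\mathcal H_0\cup\{(t,u)\in\Omega:\sqrt{\psi(t,u)}>8I/b\}.$$
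The second set has measure at most $b/8$, by Markov's inequality. For large $b$,
$$\Lambda(\mathcal H_0)\le\frac b8+\int_0^1\min\{2b^2,\sqrt b/s\}\,ds\le\frac b4.$$
Lemmas 5.1 and 5.2 therefore apply. Together with (11), they give
$$V-V^b\le\frac{CV}b+C\int_{\Omega\setminus\mathcal H}\psi\,d\Lambda\le\frac{CV}b+\frac{CI^2}b\le\frac{CV\log b}b.\qquad■$$

## 6. CONCLUSIONS

For homogeneous resources and any discount rate, the $m$ places used in [12] can be replaced by $O(\sqrt{m\log(1/\epsilon)})$ places, at a relative loss of at most $\epsilon/\sqrt m$ for $0<\epsilon\le\frac12$. Theorem 4.2 shows that the underlying tradeoff is best possible up to constants.

To guarantee a small relative loss $\epsilon$ for every number of homogeneous resources, a queue of order $1/\epsilon$ is necessary and sufficient. For heterogeneous resources, order $\epsilon^{-1}\log(1/\epsilon)$ is necessary, and it is sufficient without discounting. Both lower bounds also apply when each job must be decided within $b$ further arrivals, since such a deadline implies queue limit $b$.

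We have not proved Theorem 5.2 for general $\theta<1$. The proof of Theorem 4.1 relies on the separable value function, which we have only for homogeneous resources. The proof of Theorem 5.2 relies on waiting being free. Whether discounting and heterogeneity together force a still longer queue is open.

## References

1. Agrawal, S., Shadravan, M., & Stein, C. (2019). Submodular secretary problem with shortlists. *Innovations in Theoretical Computer Science*.
2. Alaei, S. (2014). Bayesian combinatorial auctions: expanding single buyer mechanisms to many buyers. *SIAM Journal on Computing* 43(2): 930–972.
3. Albright, S.C. (1974). Optimal sequential assignments with random arrival times. *Management Science* 21(1): 60–67.
4. Alijani, R., Banerjee, S., Gollapudi, S., Munagala, K., & Wang, K. (2020). Predict and match: prophet inequalities with uncertain supply. *Proceedings of the ACM on Measurement and Analysis of Computing Systems* 4(1).
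5. Arlotto, A. & Gurvich, I. (2019). Uniformly bounded regret in the multisecretary problem. *Stochastic Systems* 9(3): 231–260.
6. Benomar, Z., Baudry, D., & Perchet, V. (2024). Lookback prophet inequalities. *Advances in Neural Information Processing Systems* 37.
7. Board, S. & Skrzypacz, A. (2016). Revenue management with forward-looking buyers. *Journal of Political Economy* 124(4): 1046–1087.
8. Boucheron, S., Lugosi, G., & Massart, P. (2000). A sharp concentration inequality with applications. *Random Structures & Algorithms* 16(3): 277–292.
9. Bray, R.L. (2025). Logarithmic regret in multisecretary and online linear programs with continuous valuations. *Operations Research*.
10. Derman, C., Lieberman, G.J., & Ross, S.M. (1972). A sequential stochastic assignment problem. *Management Science* 18(7): 349–355.
11. Ezra, T., Feldman, M., & Nehama, I. (2018). Prophets and secretaries with overbooking. *ACM Conference on Economics and Computation*.
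12. Feng, T. & Hartman, J.C. (2013). The sequential stochastic assignment problem with postponement options. *Probability in the Engineering and Informational Sciences* 27: 25–51.
13. Freedman, D.A. (1975). On tail probabilities for martingales. *Annals of Probability* 3(1): 100–118.
14. Hajiaghayi, M.T., Kleinberg, R., & Sandholm, T. (2007). Automated online mechanism design and prophet inequalities. *AAAI Conference on Artificial Intelligence*.
15. Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58: 13–30.
16. Kennedy, D.P. (1986). Optimal sequential assignment. *Mathematics of Operations Research* 11(4): 619–626.
17. Kim, J. & Perchet, V. (2026). Effective horizons for prophet inequalities with discounted i.i.d. rewards. arXiv:2606.30118.
18. Kong, J. & Murthy, K. (2026). Multiunit i.i.d. prophet inequalities via extreme value asymptotics. arXiv:2602.18756.
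19. Vera, A. & Banerjee, S. (2021). The Bayesian prophet: a low-regret framework for online decision making. *Management Science* 67(3): 1368–1391.
20. Xie, Y., Ma, W., & Xin, L. (2026). The benefits of delay to online decision making. *Management Science* 72(4). doi:10.1287/mnsc.2023.00549.

## APPENDIX A: PROOF OF LEMMA 4.1

Put $\Delta_{k,t}=g_{k-1,t}-g_{k,t}$. We use backward induction on $t$, adding the claims that $\Delta_{k,t}$ is non-increasing for $k\ge1$ and non-negative for $k\ge2$. Everything holds at $t=n$, with $z_{k,n}=0$. Below, $g_k$ and $\Delta_k$ without a time index refer to epoch $t+1$.

For fixed $y$, the function $g_k(x\vee y)+g_{k-1}(x)-g_{k-1}(x\vee y)$ is continuous in $x$. It equals $g_{k-1}(x)$ plus a constant for $x\le y$, and it equals $g_k(x)$ for $x\ge y$. Hence $h_{k,t}$ is non-decreasing and $d_{t+1}$-Lipschitz. This gives the stated properties of $g_{k,t}$, the existence of $z_{k,t}$, and the claim for $\Delta_{1,t}=-g_{1,t}$.

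For $k\ge2$,
$$h_{k-1,t}(x)-h_{k,t}(x)=\mathbb E[\Delta_k(x\vee X)+\Delta_{k-1}(x)-\Delta_{k-1}(x\vee X)].$$
This is non-negative, so $z_{k,t}\le z_{k-1,t}$. It is also non-increasing, by the same piecewise argument. Therefore
$$\Delta_{k,t}(x)=\min\{(h_{k-1,t}(x)-d_tx)^+,\ h_{k-1,t}(x)-h_{k,t}(x)\}$$
is non-negative and non-increasing.

When a value $y$ arrives, the entry in position $k<r$ becomes the median of $x_k,y,x_{k+1}$, and the entry in position $r$ becomes $x_r\vee y$. We have
$$g_k(\operatorname{median}(x_k,y,x_{k+1}))=g_k(x_k\vee y)+g_k(x_{k+1})-g_k(x_{k+1}\vee y).$$
Summing over positions shows that the profit from waiting is $\sum_{k\le r}h_{k,t}(x_k)$.

This profit is non-decreasing and $d_{t+1}$-Lipschitz in each queued value. So rejection never helps, and if $j$ jobs are accepted, they may be taken to be the $j$ best. Accepting them yields
$$\sum_{k>r-j}d_tx_k+\sum_{k\le r-j}h_{k,t}(x_k)\le\sum_{k\le r}g_{k,t}(x_k).$$
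The policy $\pi^*$ attains equality. Indeed, the positions with $x_k\ge z_{k,t}$ form a top segment, and $g_{k,t}(0)=h_{k,t}(0)$ at unoccupied positions. ■

## APPENDIX B: PROOF OF LEMMA 4.2

Let $(r,Q)$ and $(r',Q')$ be the states of the runs with and without job $i$. We interleave their individual acceptances so that, from the arrival of $i$ onward, one of the following holds:

- (I) $r=r'$, and $Q=Q'\cup\{e\}$ for some $e\notin Q'$;
- (II) $r=r'-1$ and $Q=Q'$.

Initially (I) holds with $e=i$. Later arrivals preserve each relation.

Suppose (I) holds. If the first run makes no further acceptance at this epoch, neither does the second. If it accepts a job other than $e$, the second accepts the same job and (I) persists. If it accepts $e$, then (II) holds.

Suppose (II) holds. If the second run makes no further acceptance, neither does the first, because $r=0$ or $z_{r,t}\ge z_{r',t}$. If the second run accepts a job, then (I) holds with that job as $e$.

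At the end, (I) gives $S'=(S\cup\{e\})\setminus\{i\}$, and (II) gives $S'=S\setminus\{i\}$. If $i\notin S$, then $i\in Q\setminus Q'$. In that case (I) holds with $e=i$, and $S'=S$. ■

## APPENDIX C: PROOF OF LEMMA 4.3

*Two preliminary facts.* Summing (2) over $k\le m$ at $x=0$ gives
$$\sum_kh_{k,t-1}(0)-\sum_kh_{k,t}(0)=\mathbb E[g_{m,t}(X)-g_{m,t}(0)].$$
Since $V=\sum_kh_{k,0}(0)$, it follows that
$$V=\sum_{s=1}^n\int_0^1q(y)G_{m,s}(y)\,dy. \tag{13}$$

Next, let $0=f_0\le f_1\le\dots\le f_m$ and $S_k=f_1+\dots+f_k$. Let $q\in[0,1]$. For $1\le k\le m$, suppose $\alpha_k\ge0$ and $0\le\phi_k\le\min\{\phi_0,q\alpha_k\}$. Then
$$\sum_{k=1}^m(\alpha_k+\phi_{k-1}-\phi_k)(S_k-qf_k)\le\sum_{k=1}^m\alpha_kS_k+\phi_0f_m, \tag{14}$$
and every term on the left is non-negative. Indeed, summation by parts gives
$$\sum_{k=1}^m(\phi_{k-1}-\phi_k)(S_k-qf_k)\le\sum_{k=0}^{m-1}\phi_k\big[f_k+(1-q)(f_{k+1}-f_k)\big]\le q\sum_{k=1}^m\alpha_kf_k+\phi_0f_m.$$

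*Proof of (4).* Define
$$\Psi_t(y)=\sum_{k=1}^m(1-P_{k,t}(y))\sum_{l=1}^kG_{l,t}(y).$$
A term vanishes unless $y<z_{k,t}$, and in that case (3) applies to every $l\le k$. Use (14) with $q=q(y)$, $f_k=G_{k,t+1}(y)$, $\alpha_k=1-P_{k,t+1}(y)$, and $\phi_k=q\alpha_k$, where $\alpha_0=1$. This gives
$$\Psi_t(y)\le\Psi_{t+1}(y)+q(y)G_{m,t+1}(y).$$
Since $\Psi_n=0$, equation (13) yields $\int_0^1\Psi_t\,dy\le V$. For $y\le x$,
$$\Psi_t(y)\ge\Big(\sum_{k=j}^m(1-P_{k,t}(x))\Big)\sum_{l=1}^jG_{l,t}(y).$$
Integrating over $[0,x]$ proves (4).

*Proof of (5).* Fix $x$, and define
$$\Phi_t=\sum_{k=1}^ma_{k,t}(x)\sum_{l=1}^kP_{l,t}(x).$$
This is at least the left side of (5). Put $q=q(x)$ and
$$f_k=P_{k,t+1}(x),\qquad\alpha_k=a_{k,t+1}(x),\qquad\phi_k=\mathbb E[a_{k,t+1}(x)-a_{k,t+1}(x\vee X)].$$
Since $g_{0,t+1}=0$, we have $\phi_0=d_{t+1}\mathbb E(X-x)^+$. The hypotheses of (14) hold because, for $k\ge1$, the function $a_{k,t+1}$ is non-negative, non-increasing, and $d_{t+1}$-Lipschitz.

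If $x\ge z_{k,t}$, then $a_{k,t}(x)=0$. Otherwise (3) applies to every $l\le k$, and (2) gives
$$a_{k,t}(x)=\alpha_k+\phi_{k-1}-\phi_k-(d_t-d_{t+1})x.$$
Hence (14) yields $\Phi_t\le\Phi_{t+1}+d_{t+1}\mathbb E(X-x)^+P_{m,t+1}(x)$. Since $\Phi_n=0$ and $P_{m,s}$ is non-decreasing,
$$\Phi_t\le\sum_{s=1}^n\int_0^1q(y)\,d_sP_{m,s}(y)\,dy. \tag{15}$$

It remains to compare (15) with (13). Let $N_{s,u}$ count the values above $y$ among jobs $s+1,\dots,u$. A job of value $y$ in position $m$ at epoch $s$ can be accepted after epoch $u$ only if $N_{s,u}<m$. Thus
$$d_sP_{m,s}(y)-G_{m,s}(y)\le\sum_{u=s}^n(d_u-d_{u+1})\,\mathbb P(N_{s,u}<m).$$
Counting the last $m$ values above $y$ gives
$$\sum_{s\le u}q(y)\,\mathbb P(N_{s,u}<m)=\mathbb E\min\{m,N_{0,u}\}.$$
Put $\eta=\sum_{t\le n}d_t$. The weights $d_u-d_{u+1}$ form a probability distribution on $\{1,\dots,n\}$ with mean $\eta$. Therefore
$$\Phi_t\le V+\bar V,\qquad\text{where }\ \bar V=\int_0^1\min\{m,\eta q(y)\}\,dy.$$

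Finally, we show that $\bar V\le3V$. Put $\kappa=\min\{1,m/\eta\}$. Consider the policy that accepts each job in the top $\kappa$-quantile on arrival, while resources last. Such a job has mean value $\bar V/(\kappa\eta)$. The profit is this mean times $\mathbb E\min\{m,N\}$, where $N$ is binomial with success probability $\kappa$ and a random number $T$ of trials, and $\mathbb P(T\ge t)=d_t$.

We have $\mathbb EN=\kappa\eta\le m$ and $\mathbb E[T(T-1)]=2\sum_t(t-1)d_t\le2\eta^2$. Hence $\mathbb EN^2\le3m\kappa\eta$. The inequality $\min\{m,N\}\ge2N/3-N^2/(9m)$ now gives $\mathbb E\min\{m,N\}\ge\kappa\eta/3$. So $V\ge\bar V/3$, which proves (5). ■

## APPENDIX D: PROOF OF LEMMA 5.2

If $k\ge b^2$, use Alaei's rule and carry out its decisions on held jobs at the end. The loss is at most $V_k/b$. Assume from now on that $k<b^2$.

*Rare events.* Let $E$ be an event determined by the variables $U_t\vee1$. Then
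$$\mathbb E[\min\{k,N(v)\}\mathbf 1_E]\le\min\{k,v\}\sqrt{2\,\mathbb P(E)}.$$
For $v\ge1$, this follows from the Cauchy–Schwarz inequality. For $v<1$, first use $\mathbb E[N(v)\mathbf 1_E]=v\,\mathbb E[N(1)\mathbf 1_E]$. By (12), if $\mathbb P(E)\le Ce^{-c\sqrt b}$, then the expected loss on $E$ is at most $CV_k/b$.

Say that *overflow* occurs if more than $b$ jobs fall in $\mathcal H$. By Chernoff's bound, it has probability at most $e^{-cb}$.

If $k\le b/16$, select only from the held jobs, taking the best ones. There is no loss unless overflow occurs or $N(b/8)<k$. This is a rare event of the kind just described, so the lemma holds in this case.

*The policy for $b/16<k<b^2$.* Start with $r_0=k$. *Mark* job $t$ if
$$U_t\le T_t:=r_{t-1}/s_t,$$
and let $r_t$ be $k$ minus the number of marks so far. Job $t$ is marked with conditional probability $r_{t-1}/(n-t+1)$. The marked jobs therefore form a uniformly random $k$-subset of the jobs, $T_t$ is a martingale with $T_1=k$, and $r_{t-1}$ is hypergeometric with mean $s_tk$.

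The moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable (Hoeffding [15], Theorem 4). Put $\Gamma_t=\max_{i\le t}|T_i-k|$. Doob's maximal inequality and Chernoff's argument give
$$\mathbb P(\Gamma_t\ge x)\le2\exp\{-s_tx^2/(3k)\}\qquad(0\le x\le k). \tag{16}$$

Let $\tau$ be the last epoch with $s_\tau k\ge\sqrt b/2$. Accept an unheld job exactly when it is marked and arrives by epoch $\tau$. At the end, fill the remaining resources with the best held jobs.

Fix a level $v$, and write $N=N(v)$. Let $\alpha$ count the accepted unheld $v$-low jobs, and let $\alpha'$ count the rejected unheld $v$-high jobs. The policy selects $\min\{N-\alpha',k-\alpha\}$ high jobs. Hence
$$D(k,v)=\max\{\alpha-(k-N)^+,\ \alpha'-(N-k)^+\}. \tag{17}$$
Among the first $t$ jobs, let $L_t$ count those that are marked and low, and let $O_t$ count those that are unmarked and high. Let $N_{>t}(v)$ count the high jobs after epoch $t$. Then
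$$k-N=r_t-N_{>t}(v)+L_t-O_t. \tag{18}$$

*Levels far from $k$.* Let $\mathcal G$ be the event that there is no overflow and
$$\Gamma_\tau\le k/8,\qquad N_{>\tau}(k/2)\le r_\tau\le N_{>\tau}(3k/2).$$
The first inequality implies $7s_\tau k/8-1\le r_\tau\le9s_\tau k/8$. The last inequality is automatic if $3k/2\ge n$. So (16) and Chernoff's bound give $\mathbb P(\mathcal G^c)\le Ce^{-c\sqrt b}$. Each $T_t$ is either zero or at least 1, so $\mathcal G$ is determined by the $U_t\vee1$. The expected loss on $\mathcal G^c$ is therefore at most $CV_k/b$.

On $\mathcal G$, every job after $\tau$ with label at most $3k/2$ lies in $\mathcal H_0$ and is held. Every job marked by epoch $\tau$ has label at most $9k/8$. Since $N_{>\tau}(3k/2)\ge r_\tau$, all $k$ resources receive jobs with labels at most $3k/2$. Thus $D(k,v)=0$ for $v\ge3k/2$.

For $v\le k/2$, we have $\alpha'=O_\tau=0$ on $\mathcal G$. By (18), $\alpha\le L_\tau\le k-N$. So $D(k,v)=0$ here as well.

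*Levels near $k$.* Let $k/2<v<3k/2$. Call job $t$ *charged* in either of two cases:

- (a) it is marked and low, and $L_t>k-N$;
- (b) it is unmarked and high, and $O_t>N-k$.

On $\mathcal G$, every job counted by $\alpha$ or $\alpha'$ arrives by epoch $\tau$. By (17), $D(k,v)$ is then at most the number of charged unheld jobs with $t\le\tau$. The label of such a job lies between $v$ and $T_t$, and hence in $(k/2,3k/2)$. Since there is no overflow, $(t,U_t)\in\Omega\setminus\mathcal H$.

Condition on $U_t=u\in(k/2,3k/2)$, and put $\zeta=\max\{|u-k|,|v-k|\}$. Suppose that job $t$ is charged and $\Gamma_t<\zeta/2$.

In case (a), $v<u\le T_t<k+\zeta/2$. This forces $v=k-\zeta$, and so $O_t=0$. By (18),
$$N_{>t}(v)\ge r_t+1=s_tT_t\ge s_tv+s_t\zeta/2.$$
In case (b), $v\ge u>T_t>k-\zeta/2$. This forces $v=k+\zeta$, and so $L_t=0$. By (18),
$$N_{>t}(v)+1\le r_t=s_tT_t\le s_tv-s_t\zeta/2.$$

The binomial variable $N_{>t}(v)$ has mean in $[s_tv-1,s_tv]$. In both cases it therefore deviates from its mean by at least $s_t\zeta/2$. Neither it nor $\Gamma_t$ depends on $U_t$. By (16) and Chernoff's bound,
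$$\mathbb P(t\text{ is charged}\mid U_t=u)\le Ce^{-cs_t\zeta^2/k}\le CK_{t,u}(k)K_{t,u}(v).$$
The last step holds for $c_1\le c/10$, because $k,v\in[u/3,3u]$, $u\ge k/2$, and $(k-u)^2+(v-u)^2\le5\zeta^2$. Hence, for every $v$,
$$\mathbb E[D(k,v)\mathbf 1_{\mathcal G}]\le C\int_{\Omega\setminus\mathcal H}K_{t,u}(k)K_{t,u}(v)\,d\Lambda.$$
Integrating with respect to $\nu$ and adding the loss on $\mathcal G^c$ completes the proof. ■
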